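# A quadratically convergent Newton method for vector optimization with one scalar Hessian per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a $\mathcal C^2$ map $F$ from an open subset of $\mathbb R^n$ to $\mathbb R^m$, ordered by a closed convex pointed cone with nonempty interior. The Newton method of Graña Drummond, Raupp and Svaiter uses all $m$ Hessians and solves a min–max problem in $n$ variables at each iteration. Its q-quadratic convergence was proved for strongly convex $F$. We propose a method that evaluates and factorizes the Hessian of a single scalarization and solves the min–max problem in at most $m+1$ variables. Every step decreases $F$ in the cone order. If an accumulation point satisfies a second-order sufficient condition for all its multipliers, the whole sequence converges to it q-superlinearly. The convergence is q-quadratic if $D^2F$ is also Lipschitz continuous near that point. Under the same assumptions, keeping each Hessian for $p$ steps gives q-order $p+1$ per Hessian. We assume no convexity, rank condition, uniqueness of multipliers or strict complementarity.

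**Keywords:** vector optimization; efficient points; Newton method; subspace methods; nonunique multipliers

## 1 Introduction

A closed convex pointed cone $K\subset\mathbb R^m$ orders the space by declaring $u\preceq v$ when $v-u\in K$. Vector optimization looks for points whose image under a map $F$ is minimal in this order. The choice $K=\mathbb R^m_+$ gives multicriteria optimization. Descent methods for these problems decrease $F$ in the order at every step, with no weights fixed beforehand. Steepest descent methods of this kind were introduced in [10, 15].

A Newton method for the multicriteria case was given by Fliege, Graña Drummond and Svaiter [9]. Graña Drummond, Raupp and Svaiter [14] extended it to general cones. Their main result [14, Theorems 6.2 and 6.3] assumes that $F$ is strongly $K$-convex and that the initial level set is compact. It states that the iterates converge superlinearly to an efficient point, and q-quadratically when $D^2F$ is Lipschitz continuous.

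Later work supplied sharper semilocal criteria [20], safeguards for nonconvex problems [13], composite objectives [3], and regularized variants with global complexity bounds [11, 12, 21]. These Newton methods keep an $n\times n$ matrix for each objective and solve a min–max problem in $n$ variables. As far as we know, their quadratic rates require every objective to have a positive definite Hessian near the limit.

Methods with one common matrix are cheaper. Linear rates are known for the limited-memory method of [16] and for the preconditioned and subspace methods of [5]. A superlinear rate is obtained in [4] with a nonmonotone line search, which gives up the decrease of each objective. Example 3.2 below shows the obstruction: with the usual common-matrix direction, no monotone steplength rule need be superlinear, even when the matrix is an exact Hessian.

In this work we show that one scalar Hessian is enough for a method that is both monotone and q-quadratically convergent. We use that Hessian to select a subspace of dimension at most $m+1$, and minimize the min–max model on the subspace. The curvature of $F$ along the subspace can be obtained from $O(m^2)$ function values. Theorems 6.3 and 6.4 improve the main result of [14] in three respects.

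1. **Work.** One Hessian and one factorization replace the $m$ Hessians and the min–max problem in $n$ variables.
2. **Hypotheses.** Strong $K$-convexity is replaced by a second-order condition at one accumulation point, imposed on its multipliers and critical directions only. It may hold when no scalarization is convex.
3. **Order.** If $D^2F$ is Lipschitz continuous near that point and each factorization serves for $p$ steps, the q-order per Hessian is $p+1$.

The rates are asymptotic and refer to exact arithmetic. We do not improve the global complexity bounds of [11, 12, 21].

Several ingredients are classical. The subspace is that of the range-space method of quadratic programming [17]. The globalization is of trust-region type [2, 17], with a radius tied to the stationarity measure as in [7]. Reusing a Hessian is Shamanskii's idea [18]. In degenerate nonlinear programming, Fischer [8] re-estimates the multiplier before each step, and Anitescu [1] keeps a quadratic model of each constraint; our method has features of both. The new part is Lemmas 4.2 and 6.2. They show that the subspace passes close enough to the limit to preserve the rate, whatever the rank of the Jacobian and whether or not the multipliers converge.

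## 2 Notation and auxiliary results

Norms are Euclidean, with the induced norms for linear and bilinear maps. We write $B(x,r)$ for the closed ball and $R(A)$ for the range of $A$. The cone $K\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior, and $u\prec v$ means $v-u\in\operatorname{int}(K)$.

As in [14], we fix a *subbase* of the positive polar cone $K^*$. This is a compact set $C\subset K^*\setminus\{0\}$ whose convex hull generates $K^*$. Put
$$
W:=\operatorname{conv}(C),\qquad \kappa:=\max_{w\in W}\|w\|,\qquad \varphi(u):=\max_{w\in W}\langle w,u\rangle .
$$
Then $u\preceq0$ if and only if $\varphi(u)\le0$, and $u\prec0$ if and only if $\varphi(u)<0$. Also, $\varphi(u+v)\le\varphi(u)+\kappa\|v\|$.

Throughout, $U\subset\mathbb R^n$ is open and $F:U\to\mathbb R^m$ is $\mathcal C^2$, with Jacobian $JF$. For $w\in\mathbb R^m$ let $\Psi_w:=\langle w,F(\cdot)\rangle$, so that $\nabla\Psi_w(x)=JF(x)^Tw$. A point $x$ is *efficient* if no $y\in U$ has $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. It is *critical* if no $s$ has $JF(x)s\prec0$.

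Let $w(x)$ be any minimizer of $\|JF(x)^Tw\|$ over $w\in W$, and define
$$
g(x):=JF(x)^Tw(x),\qquad \gamma(x):=\|g(x)\| .
$$
The vector $-g(x)$ is the steepest descent direction of [15]. We recall its basic properties.

**Lemma 2.1.** *The function $\gamma$ is continuous, and $\varphi(-JF(x)g(x))\le-\gamma(x)^2$. A point $x$ is critical if and only if $\gamma(x)=0$.*

*Proof.* Continuity follows from the compactness of $W$. Since $g(x)$ is the projection of the origin onto the convex set $JF(x)^TW$, we have $\langle JF(x)^Tw,g(x)\rangle\ge\gamma(x)^2$ for all $w\in W$. This is the stated inequality, and it shows that $x$ is noncritical if $\gamma(x)>0$. If $\gamma(x)=0$, then $\varphi(JF(x)s)\ge\langle w(x),JF(x)s\rangle=0$ for all $s$. □

The set of *multipliers* and the cone of *critical directions* at $\bar x$ are
$$
\Lambda(\bar x):=\{w\in W\mid JF(\bar x)^Tw=0\},\qquad T(\bar x):=\{d\in\mathbb R^n\mid JF(\bar x)d\preceq0\}.
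$$
We say that $\bar x$ satisfies the *second-order condition* if it is critical and
$$
d^T\nabla^2\Psi_w(\bar x)\,d>0\qquad\text{for all } w\in\Lambda(\bar x),\ d\in T(\bar x)\setminus\{0\}.\tag{S}
$$
Conditions of this type go back at least to [19]. Strong $K$-convexity implies (S) at every critical point, but (S) is much weaker. For instance, take $K=\mathbb R^3_+$, the canonical basis as $C$, and
$$
F(x)=(x_1-x_1^2+3x_2^2,\ -x_1-x_1^2-x_2^2,\ -x_1^2+x_2^2).
$$
Here $\Lambda(0)=\{(\alpha,\alpha,1-2\alpha)\mid0\le\alpha\le\frac12\}$, $T(0)=\{d\mid d_1=0\}$, and $\nabla^2\Psi_w(0)=\operatorname{diag}(-2,2)$ for $w\in\Lambda(0)$. So (S) holds at the origin, although the multiplier is not unique and no $\Psi_w$ with $w\in W$ is convex.

Whenever a point $\bar x$ is fixed, we write $\bar J:=JF(\bar x)$.

**Lemma 2.2.** *Let $\bar x$ satisfy* (S). *There are $\delta,\tau,\rho>0$ and $a\ge1$, with $B(\bar x,\delta)\subset U$, such that the following hold for all $x,y\in B(\bar x,\delta)$.*

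1. *If $F(y)\preceq F(x)$, then $\|y-\bar x\|\le a\|x-\bar x\|$.*
2. *If $F(\bar x)\preceq F(y)$, $w\in W$ and $\|\nabla\Psi_w(y)\|\le\delta$, then*
$$\|y-\bar x\|^2\le a\,\nabla\Psi_w(y)^T(y-\bar x).$$
3. *$\nabla^2\Psi_w(\bar x)+\tau\bar J^T\bar J\ge2\rho I$ for all $w\in\Lambda(\bar x)$.*

*Proof.* We argue by contradiction, passing to subsequences when needed.

If item 1 fails, there are $x_j,y_j\to\bar x$ with $F(y_j)\preceq F(x_j)$ and $t_j:=\|y_j-\bar x\|>j\|x_j-\bar x\|$. Let $(y_j-\bar x)/t_j\to d$. Then $(F(y_j)-F(x_j))/t_j\to\bar Jd$, so $d\in T(\bar x)$. For any $\bar w\in\Lambda(\bar x)$,
$$
0\ge\Psi_{\bar w}(y_j)-\Psi_{\bar w}(x_j)=\tfrac12t_j^2\,d^T\nabla^2\Psi_{\bar w}(\bar x)d+o(t_j^2),
$$
which contradicts (S).

If item 2 fails, there are $y_j\to\bar x$ and $w_j\to\bar w$ in $W$ such that, with $t_j:=\|y_j-\bar x\|>0$,
$$
F(\bar x)\preceq F(y_j),\qquad\nabla\Psi_{w_j}(y_j)\to0,\qquad\nabla\Psi_{w_j}(y_j)^T(y_j-\bar x)<t_j^2/j .
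$$
Then $\bar w\in\Lambda(\bar x)$. Let $(\bar x-y_j)/t_j\to d$. Since $(F(\bar x)-F(y_j))/t_j\to\bar Jd$, we have $d\in T(\bar x)$. Taylor's expansion at $y_j$ gives
$$
0\ge\Psi_{w_j}(\bar x)-\Psi_{w_j}(y_j)\ge-t_j^2/j+\tfrac12t_j^2\,d^T\nabla^2\Psi_{\bar w}(\bar x)d+o(t_j^2),
$$
again contradicting (S).

Item 3 is a uniform version of Debreu's lemma [6]. If it fails, there are $w_j\to\bar w$ in $\Lambda(\bar x)$ and unit vectors $d_j\to d$ with $d_j^T\nabla^2\Psi_{w_j}(\bar x)d_j+j\|\bar Jd_j\|^2<1/j$. Then $\bar Jd=0$ and $d^T\nabla^2\Psi_{\bar w}(\bar x)d\le0$, which (S) excludes. □

Item 1 with $x=\bar x$ shows that $\bar x$ is *strictly locally efficient*: no other point $y\in B(\bar x,\delta)$ has $F(y)\preceq F(\bar x)$.

## 3 Reduced Newton direction for vector optimization

Given $x\in U$ and a nonsingular symmetric $n\times n$ matrix $H$, define
$$
V(x,H):=\operatorname{span}\{g(x)\}+R\big(H^{-1}JF(x)^T\big).
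$$
Its dimension is at most $m+1$. In the rest of this section $x$ is noncritical, $\gamma:=\gamma(x)$, $V:=V(x,H)$, and $v_1,\dots,v_\nu$ is an orthonormal basis of $V$.

We need the curvature of $F$ only along $V$. Choose $h\in(0,\gamma]$ with $B(x,4h)\subset U$. Let $Q:V\times V\to\mathbb R^m$ be either the restriction $D^2F(x)|_V$ or the symmetric bilinear map given by
$$
Q[v_i,v_j]:=\frac{F(x+hv_i+hv_j)-F(x+hv_i)-F(x+hv_j)+F(x)}{h^2}.\tag{1}
$$
Formula (1) takes $\nu(\nu+3)/2$ extra values of $F$. Its right-hand side is the average of $D^2F(x+h\alpha v_i+h\alpha'v_j)[v_i,v_j]$ over $(\alpha,\alpha')\in[0,1]^2$. So, for either choice,
$$
\big\|Q-D^2F(x)|_V\big\|\le\nu\max_{y\in B(x,2h)}\|D^2F(y)-D^2F(x)\| .\tag{2}
$$

For $s\in V$ and $w\in W$, set
$$
\psi_w(s):=\big\langle w,JF(x)s+\tfrac12Q[s,s]\big\rangle,\qquad f(s):=\max_{w\in W}\psi_w(s),\qquad\beta:=1+\kappa\|Q\| .
$$
We denote by $\nabla\psi_w(s)\in V$ the gradient of $\psi_w$ within $V$. The Newton direction of [14] minimizes the exact version of $f$ over all of $\mathbb R^n$. We minimize $f$ over a ball of $V$, and only approximately.

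A vector $s\in V$ with $\|s\|\le r$ is an *admissible step of radius $r$* if
$$
f(s)\le-\frac\gamma2\min\Big\{r,\frac\gamma\beta\Big\}\tag{3}
$$
and
$$
\|s\|\ge r/2\qquad\text{or}\qquad\|\nabla\psi_w(s)\|\le\gamma^2\ \text{ for some }w\in W.\tag{4}
$$

**Lemma 3.1.** *For each $r>0$, every minimizer $s$ of $f$ over $V\cap B(0,r)$ is admissible.*

*Proof.* Let $t:=\min\{r,\gamma/\beta\}$. By Lemma 2.1,
$$
f(s)\le f(-tg(x)/\gamma)\le-t\gamma+\tfrac12\beta t^2\le-\tfrac12t\gamma ,
$$
which is (3). Suppose that $\|s\|<r/2$. The set $\{\nabla\psi_w(s)\mid w\in W\}$ is convex and compact. If it did not contain $0$, separation would give a direction in $V$ along which all the $\psi_w$ decrease at a uniform rate. This would contradict the minimality of $s$. Hence (4) holds. □

Given its data, this subproblem does not involve $n$. It is convex when $F$ is $K$-convex and $Q$ is exact. In the nonconvex case, (3) and (4) do not require a global minimizer.

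The next example explains why we search in a subspace rather than along the usual common-matrix direction, which minimizes $\varphi(JF(x)s)+\frac12s^T\nabla^2\Psi_{w(x)}(x)s$.

**Example 3.2.** Let $K=\mathbb R^2_+$, $C=\{e^1,e^2\}$ and $F(x)=(8\|x\|^2,\frac12\|x-e^1\|^2)$ on $\mathbb R^2$. The efficient set is the segment $[0,e^1]$. Every $\nabla^2\Psi_w$ is a multiple of $I$, so the common-matrix direction is a positive multiple of $-g(x)$.

At $\bar x=e^1/5$ we have $w(\bar x)=(\frac15,\frac45)$, and $w(\cdot)$ is continuous there. For $x$ near $\bar x$ with $x_2\ne0$, both weights are therefore positive. Hence $\nabla F_1(x)^Tg(x)=\gamma(x)^2$ and
$$
F_1(x-tg(x))-F_1(x)=(8t^2-t)\gamma(x)^2 .
$$
Monotonicity forces $0\le t\le1/8$. The second coordinate of $g(x)$ is $\lambda x_2$, where $0<\lambda=16w_1(x)+w_2(x)\le5$. So each monotone step multiplies $x_2$ by at least $3/8$.

By Lemma 2.2 and the convexity of the level sets, monotone iterates that start near $\bar x$ stay near it. Their distance to the efficient set thus decreases at best linearly, for every steplength rule.

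## 4 Additional properties of the reduced direction

Fix $\sigma\in(0,1)$. An admissible step $s$ at $x$ is *accepted* if it passes the Armijo-like test
$$
x+s\in U\qquad\text{and}\qquad\varphi\big(F(x+s)-F(x)\big)\le\sigma f(s).\tag{5}
$$
We first check that small radii lead to acceptance.

**Proposition 4.1.** *Let $\hat x\in U$ be noncritical. There are $\hat r,\hat\beta>0$ and a neighborhood of $\hat x$ with the following property. For every $x$ in it and every choice of $H$ and $Q$, we have $\beta\le\hat\beta$, and all admissible steps of radius $r\le\hat r$ are accepted.*

*Proof.* Near $\hat x$, the function $\gamma$ is bounded above and bounded away from zero. Since $h\le\gamma(x)$ and $B(x,4h)\subset U$, the balls $B(x,2h)$ lie in one compact subset of $U$. By (2), $\|Q\|$ is bounded, which gives $\hat\beta$.

For uniformly small $r$, an admissible step has $x+s\in U$ and, by (3), $f(s)\le-\gamma(x)r/2$. Taylor's formula gives $\varphi(F(x+s)-F(x))\le f(s)+cr^2$ with a uniform constant $c>0$. So (5) holds once, in addition, $r\le(1-\sigma)\gamma(x)/(2c)$. □

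We now study $V(x,H)$ near a point $\bar x$ satisfying (S). Let $P$ be the orthogonal projector of $\mathbb R^m$ onto $R(\bar J)$. There is a constant $b$ such that
$$
\bar J^TPu=\bar J^Tu\qquad\text{and}\qquad\|Pu\|\le b\,\|\bar J^Tu\|\qquad\text{for all }u\in\mathbb R^m.\tag{6}
$$
One can take for $b$ the reciprocal of the least positive singular value of $\bar J$, or $b=0$ if $\bar J=0$. For any $\bar w\in\Lambda(\bar x)$ we also have
$$
\gamma(z)\le\|\nabla\Psi_{\bar w}(z)\|=O(\|z-\bar x\|)\qquad\text{as }z\to\bar x.\tag{7}
$$
For $0\le t\le\delta$, define
$$
\omega(t):=t+\max_{y\in B(\bar x,t)}\|D^2F(y)-D^2F(\bar x)\| .
$$
This function is increasing and tends to $0$ as $t\to0$.

**Lemma 4.2.** *Let $\bar x$ satisfy* (S). *There is $c>0$ such that the following holds for all small $t>0$. Let $x,z\in B(\bar x,t)$, and let $H$ be symmetric and nonsingular with*
$$\|H-\nabla^2\Psi_{w(z)}(z)\|\le\gamma(z).$$
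*Let $\Pi$ be the orthogonal projector onto $V(x,H)$. Then*
$$
\|JF(x)^Tu\|\le c\,\|\Pi\,JF(x)^Tu\|\qquad\text{for all }u\in\mathbb R^m,\tag{8}
$$
$$
\|(I-\Pi)(x-\bar x)\|\le c\,\omega(t)\,\|x-\bar x\| .\tag{9}
$$

*Proof.* Write $J:=JF(x)$, $w:=w(z)$ and $G:=H+\tau J^TJ$, with $\tau$ from Lemma 2.2. Constants in $O(\cdot)$ are independent of $t$, $x$, $z$ and $H$.

As $z\to\bar x$, every cluster point of $w(z)$ lies in $\Lambda(\bar x)$, by (7). So item 3 of Lemma 2.2 gives $\rho I\le G\le\rho'I$ for small $t$, with a fixed $\rho'$. If $Gv=J^Tu$, then $Hv=J^T(u-\tau Jv)$. Therefore
$$
G^{-1}J^Tu\in V(x,H)\qquad\text{for all }u\in\mathbb R^m.\tag{10}
$$
With $q:=J^Tu$, it follows that
$$
\|q\|^2/\rho'\le q^TG^{-1}q=(\Pi q)^TG^{-1}q\le\|\Pi q\|\,\|q\|/\rho ,
$$
which proves (8).

For (9), put $w^\circ:=w-Pw$. This vector need not belong to $K^*$, but $\|w^\circ\|\le\kappa$ and $\nabla\Psi_{w^\circ}(\bar x)=0$. By (6) and (7),
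$$
\|w-w^\circ\|\le b\|\bar J^Tw\|\le b\big(\gamma(z)+\kappa\|JF(z)-\bar J\|\big)=O(t).
$$
Thus, for $y\in B(\bar x,t)$,
$$
\|\nabla^2\Psi_{w^\circ}(y)-H\|\le\kappa\|D^2F(y)-D^2F(z)\|+\|w-w^\circ\|\,\|D^2F(z)\|+\gamma(z)=O(\omega(t)).
$$
Integrating along the segment from $\bar x$ to $x$, we obtain
$$
J^Tw^\circ=H(x-\bar x)+\zeta,\qquad\|\zeta\|=O(\omega(t)\|x-\bar x\|).
$$
Adding $\tau J^TJ(x-\bar x)$ to both sides and applying $G^{-1}$ gives
$$
x-\bar x=G^{-1}J^T\big(w^\circ+\tau J(x-\bar x)\big)-G^{-1}\zeta .
$$
The first term belongs to $V(x,H)$ by (10), and the second has norm at most $\|\zeta\|/\rho$. □

No bound on $H^{-1}$ was needed. The matrix $G$ serves only in the analysis.

## 5 Reduced Newton method for vector optimization

**Reduced Newton algorithm**

0. Choose a subbase $C$, $\sigma\in(0,1)$, an integer $p\ge1$ and $x^0\in U$. Set $k\leftarrow0$.
1. Compute $w^k:=w(x^k)$ and $\gamma_k:=\gamma(x^k)$. If $\gamma_k=0$, stop.
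2. If $k$ is a multiple of $p$, choose and factorize a nonsingular symmetric $H_k$ with
$$\|H_k-\nabla^2\Psi_{w^k}(x^k)\|\le\gamma_k .$$
Otherwise set $H_k:=H_{k-1}$.
3. Form $V_k:=V(x^k,H_k)$, and the corresponding $h_k$, $Q_k$, $f_k$ and $\beta_k$ of Section 3.
4. For $r=\sqrt{\gamma_k},\ \sqrt{\gamma_k}/2,\ \sqrt{\gamma_k}/4,\dots$, compute an admissible step of radius $r$, until one satisfies (5). Call that step $s^k$ and its radius $r_k$.
5. Set $x^{k+1}:=x^k+s^k$ and $k\leftarrow k+1$, and return to step 1.

In step 2 one can take the Hessian itself if it is nonsingular, and add a small multiple of $I$ otherwise. Step 4 terminates by Lemma 3.1 and Proposition 4.1.

With formula (1), the only second derivative ever evaluated is the scalar Hessian of step 2, once every $p$ iterations. Besides this, an iteration uses:

- one Jacobian and $m$ solves with the stored factorization;
- at most $(m+1)(m+4)/2$ values of $F$, plus one for each trial step;
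- auxiliary problems in at most $m+1$ variables, in steps 1 and 4.

If the algorithm stops, it does so at a critical point. From now on we suppose that it generates an infinite sequence $\{x^k\}$.

**Proposition 5.1.** *We have $F(x^{k+1})\prec F(x^k)$ for all $k$. Every accumulation point $\bar x\in U$ is critical and satisfies $F(\bar x)\preceq F(x^k)$ for all $k$.*

*Proof.* By (3) and (5), for all $w\in W$,
$$
\Psi_w(x^{k+1})-\Psi_w(x^k)\le-\frac{\sigma\gamma_k}2\min\Big\{r_k,\frac{\gamma_k}{\beta_k}\Big\}<0.\tag{11}
$$
This gives the strict decrease. It also shows that $\Psi_w(x^k)$ decreases to $\Psi_w(\bar x)$ for each $w\in W$, whence $F(\bar x)\preceq F(x^k)$.

Suppose that $\bar x$ is noncritical. Along a subsequence converging to it, $\gamma_k\to\gamma(\bar x)>0$, and Proposition 4.1 eventually gives $\beta_k\le\hat\beta$ and $r_k\ge\min\{\sqrt{\gamma_k},\hat r/2\}$. The bound in (11) then stays away from zero along that subsequence. This contradicts the convergence of $\Psi_w(x^k)$. □

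**Theorem 5.2.** *If an accumulation point $\bar x\in U$ of $\{x^k\}$ satisfies* (S), *then $x^k\to\bar x$. Moreover, with $a$ as in Lemma 2.2,*
$$
\|x^k-\bar x\|\le a\|x^\ell-\bar x\|\qquad\text{for all large }\ell\text{ and all }k\ge\ell.\tag{12}
$$

*Proof.* Choose $\varepsilon\in(0,\delta/2]$ such that $\sqrt{\gamma}\le\delta/2$ on $B(\bar x,\varepsilon)$. Take any $\ell$ with $a\|x^\ell-\bar x\|\le\varepsilon$. We prove the inequality in (12) by induction on $k$; it is clear for $k=\ell$.

If it holds for $k$, then $\|s^k\|\le\sqrt{\gamma_k}\le\delta/2$, so $x^{k+1}\in B(\bar x,\delta)$. Since $F(x^{k+1})\preceq F(x^\ell)$, item 1 of Lemma 2.2 gives it for $k+1$.

As $\|x^\ell-\bar x\|$ can be taken arbitrarily small, the sequence converges. Then every large $\ell$ qualifies. □

## 6 Convergence rate

Until Theorem 6.3, assume that $\bar x\in U$ is an accumulation point satisfying (S), so that $x^k\to\bar x$. We first show that the radius eventually plays no role. Then we estimate the error after one step, and deduce the rates.

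Put $e_k:=\|x^k-\bar x\|$, which is positive because $x^k$ is noncritical. Let $\ell(k):=p\lfloor k/p\rfloor$ be the index at which $H_k$ was computed. All statements below concern large $k$, and constants in $O(\cdot)$ are independent of $k$.

By (7), Proposition 5.1 and item 2 of Lemma 2.2 with $w=w^k$,
$$
\gamma_k=O(e_k)\qquad\text{and}\qquad e_k\le a\gamma_k.\tag{13}
$$
Recall that $h_k\le\gamma_k$. By (12) and (13), there is a constant $A$ such that $B(\bar x,Ae_{\ell(k)})$ contains $x^{\ell(k)}$, $x^{k+1}$ and $B(x^k,2h_k)$. Define
$$
\eta_k:=\omega(Ae_{\ell(k)}).
$$
Then $e_k\le\eta_k\to0$, and (2) gives
$$
\big\|Q_k-D^2F(x^k)|_{V_k}\big\|=O(\eta_k).\tag{14}
$$
In particular, $\{\beta_k\}$ is bounded. We write $\psi^k_w$ for the function $\psi_w$ of iteration $k$.

**Lemma 6.1.** *For large $k$, the first trial step is accepted, $\|s^k\|=O(e_k)$, and there is $\tilde w^k\in W$ with $\|\nabla\psi^k_{\tilde w^k}(s^k)\|\le\gamma_k^2$.*

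*Proof.* Let $\hat s^k$ be the first trial step. Then $0<\|\hat s^k\|\le\sqrt{\gamma_k}\to0$ and $f_k(\hat s^k)<0$.

Suppose that $\|\hat s^k\|/e_k\to\infty$ along a subsequence, on which we may assume that $\hat s^k/\|\hat s^k\|\to d$. Dividing $f_k(\hat s^k)<0$ by $\|\hat s^k\|$ and taking limits gives $\varphi(\bar Jd)\le0$, that is, $d\in T(\bar x)$. For $\bar w\in\Lambda(\bar x)$, (7) yields
$$
|\nabla\Psi_{\bar w}(x^k)^T\hat s^k|=O(e_k\|\hat s^k\|)=o(\|\hat s^k\|^2).
$$
Dividing $\psi^k_{\bar w}(\hat s^k)<0$ by $\|\hat s^k\|^2$ and using (14), we get $d^T\nabla^2\Psi_{\bar w}(\bar x)d\le0$. This contradicts (S).

Hence $\|\hat s^k\|=O(e_k)=O(\gamma_k)$. For large $k$ this is less than $\sqrt{\gamma_k}/2$, so the second alternative of (4) holds. Also $x^k+\hat s^k\in U$, and Taylor's formula and (14) give
$$
\varphi\big(F(x^k+\hat s^k)-F(x^k)\big)\le f_k(\hat s^k)+o(\gamma_k^2).
$$
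By (3), $f_k(\hat s^k)\le-\gamma_k^2/(2\beta_k)$ once $\gamma_k\le1$. Since $\{\beta_k\}$ is bounded, (5) holds for large $k$. □

The step is stationary for the model only along $V_k$, and $\tilde w^k$ may be far from $w^k$. The next lemma shows that neither fact affects the rate.

**Lemma 6.2.** *We have $e_{k+1}=O(\eta_ke_k)$.*

*Proof.* Write $J:=JF(x^k)$, $\tilde w:=\tilde w^k$ and $\xi:=\nabla\Psi_{\tilde w}(x^{k+1})$. Let $\Pi$ be the orthogonal projector onto $V_k$. Lemma 4.2 applies with $x=x^k$, $z=x^{\ell(k)}$ and $t=Ae_{\ell(k)}$.

We begin with the component of $\xi$ in $V_k$. Since $\|s^k\|=O(e_k)$,
$$
\xi=J^T\tilde w+\nabla^2\Psi_{\tilde w}(x^k)s^k+O(\eta_ke_k).
$$
Projecting onto $V_k$ and using (14), we get $\Pi\xi=\nabla\psi^k_{\tilde w}(s^k)+O(\eta_ke_k)$. By Lemma 6.1 and $\gamma_k^2=O(e_k^2)=O(\eta_ke_k)$,
$$
\|\Pi\xi\|=O(\eta_ke_k).\tag{15}
$$

Next we bound the whole of $\xi$. Let $u:=P\tilde w$. By (6),
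$$
\bar J^Tu=\bar J^T\tilde w=\xi+O(e_{k+1}),\qquad\|u\|=O(\|\xi\|+e_{k+1}).
$$
Since $\|J-\bar J\|=O(e_k)$, it follows that
$$
J^Tu=\xi+\chi,\qquad\|\chi\|=O(e_{k+1}+e_k\|\xi\|).
$$
Now (8) gives
$$
\|\xi\|\le\|J^Tu\|+\|\chi\|\le c\|\Pi\xi\|+(c+1)\|\chi\| .
$$
For large $k$, the term $O(e_k\|\xi\|)$ can be absorbed into the left-hand side. With (15), we obtain
$$
\|\xi\|=O(\eta_ke_k+e_{k+1}).\tag{16}
$$

In particular $\xi\to0$. Also $F(\bar x)\preceq F(x^{k+1})$ by Proposition 5.1, so item 2 of Lemma 2.2 applies at $y=x^{k+1}$ with $w=\tilde w$. Because $s^k\in V_k$, we have $(I-\Pi)(x^{k+1}-\bar x)=(I-\Pi)(x^k-\bar x)$. Hence
$$
\frac{e_{k+1}^2}a\le\xi^T(x^{k+1}-\bar x)=(\Pi\xi)^T(x^{k+1}-\bar x)+\xi^T(I-\Pi)(x^k-\bar x).
$$
We bound the first term by (15), and the second by (16) and (9). For some constant $c'$, this gives
$$
e_{k+1}^2\le c'\big(\eta_ke_k\,e_{k+1}+\eta_k^2e_k^2\big).
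$$
Solving this quadratic inequality for $e_{k+1}$ completes the proof. □

**Theorem 6.3.** *Let $F$ be $\mathcal C^2$, and let $\{x^k\}$ be an infinite sequence generated by the reduced Newton algorithm with any $p\ge1$. Suppose that it has an accumulation point $\bar x\in U$ satisfying* (S). *Then $\bar x$ is strictly locally efficient, the first trial step is accepted for all large $k$, and $\{x^k\}$ converges q-superlinearly to $\bar x$.*

*Proof.* Combine Lemma 2.2, Theorem 5.2 and Lemmas 6.1 and 6.2, recalling that $\eta_k\to0$. □

**Theorem 6.4.** *In addition to the hypotheses of Theorem 6.3, suppose that*
$$\|D^2F(y)-D^2F(\bar x)\|\le L\|y-\bar x\|\qquad\text{for all }y\text{ near }\bar x .$$
*Then there is a constant $M$ such that, for all large $j$,*
$$
\|x^{(j+1)p}-\bar x\|\le M^p\,\|x^{jp}-\bar x\|^{p+1}.
$$
*In particular, for $p=1$ the sequence converges q-quadratically.*

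*Proof.* Now $\omega(t)\le(1+L)t$ for small $t$, so $\eta_k=O(e_{\ell(k)})$. By Lemma 6.2, there is $M$ with $e_{k+1}\le Me_{\ell(k)}e_k$ for all large $k$. Apply this inequality for $k=jp,\dots,jp+p-1$. □

The setting of [14] is a special case.

**Corollary 6.5.** *Let $U$ be convex and $F$ strongly $K$-convex, and suppose that $\{x\in U\mid F(x)\preceq F(x^0)\}$ is compact. Then the algorithm either stops at an efficient point or converges q-superlinearly to one. In the second case, if $D^2F$ is Lipschitz continuous, the convergence is q-quadratic for $p=1$ and has q-order $p+1$ per Hessian evaluation for general $p$.*

*Proof.* Strong $K$-convexity means that the Hessians $\nabla^2\Psi_w$, $w\in C$, are uniformly positive definite on $U$ [14, Corollary 2.2]. The same is then true for $w\in W$. So every critical point $\bar x$ satisfies (S). It is also efficient, being the unique minimizer of $\Psi_{\bar w}$ for $\bar w\in\Lambda(\bar x)$.

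An infinite sequence of iterates stays in the compact level set, so it has an accumulation point in $U$. This point is critical by Proposition 5.1, and Theorems 6.3 and 6.4 apply. □

Two limitations should be noted. First, the constant $M$ depends through (6) on the least positive singular value of $JF(\bar x)$. We do not claim that it is uniform over the efficient set.

Second, for this method it is not enough to require (S) for just one multiplier. Take $K=\mathbb R^2_+$, $C=\{e^1,e^2\}$ and $F(x)=(x^4,x^2)$ on $\mathbb R$. At $\bar x=0$, the inequality in (S) holds for $w=e^2$ but fails for $w=e^1$. With exact $Q$ and $x\neq0$, condition (3) forces $4x^3s+6x^2s^2<0$. Hence $|x^{k+1}|>|x^k|/3$ at every iteration, and the convergence is at best linear.
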